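# Tightness of the hybrid Cramér–Rao bound in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the hybrid Cramér–Rao bound (HCRB) on the prediction error in Gaussian process regression can be raised. The bound charges for learning the mean function, but not for learning the covariance. We study the squared-exponential kernel with covariance parameters in given ranges, $N$ observations and $p$ linear mean parameters. We show that the worst-case ratio between the best attainable mean-square error and the HCRB is of order $\min(p,\ln N)$. The cost of an unknown length scale can therefore grow with the sample size, but it saturates at a level set by the number of *mean* parameters. For large $p$ and $N$ we also find the dependence on the input dimension and on the parameter ranges, up to absolute constants.

## 1 Introduction

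Suppose that a function $f$ on $\mathbb R^d$ is observed in Gaussian noise,
$$y_j=f(x_j)+\varepsilon_j,\qquad j=1,\dots,N,$$
and that $f_\star=f(x_\star)$ is to be predicted. If $f$ is a Gaussian process (GP) with known hyperparameters, the smallest mean-square error (MSE) is the predictive variance.

For learned hyperparameters, Wågberg, Zachariah, Schön and Stoica (2017) derived a larger lower bound, the HCRB. It contains a term for the mean parameters. The covariance parameters contribute no term, because the relevant information matrix is block diagonal. The bound was nevertheless accurate in their one-dimensional experiments with the squared-exponential kernel. This leaves open whether it is always close to attainable.

Our contribution is a sharp answer for that kernel and all mean functions that are linear in their parameters. First, we construct a predictor whose MSE exceeds the HCRB by at most a factor that does not depend on $N$, the inputs, the test point or the choice of the $p$ basis functions. Second, we construct examples in which no predictor achieves a factor of smaller order. The main tool is an inequality for squared-exponential Gram matrices on arbitrary point sets. It says that a change of length scale cannot greatly inflate the variance in one direction without inflating it in many.

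## 2 Problem formulation and related work

Let $f$ have mean and covariance functions
$$m_\alpha(x)=\alpha^\top u(x),\qquad k_\beta(x,x')=\beta_1^2\exp\Big(-\frac{|x-x'|^2}{2\beta_2^2}\Big),$$
where $u:\mathbb R^d\to\mathbb R^p$ is given and $|\cdot|$ is the Euclidean norm. The noise is independent with variance $\sigma^2$. After a choice of units, the hyperparameters $\theta$ range over
$$\Theta:\qquad \alpha\in\mathbb R^p,\quad \beta_1^2\in[1/\tau,1],\quad \beta_2\in[1/\rho,1],\quad \sigma^2\in[s/\tau,s],$$
with known $\tau\ge1$, $\rho\ge2$ and $s>0$. We write
$$W=\tau\rho^d,$$
and let $C$ denote absolute constants whose value may change.

A *configuration* consists of the inputs (repetitions are allowed), the test point and the basis $u$. The only requirement is that the matrix $U$ with rows $u(x_j)^\top$ has rank $p$. Let $\Sigma_y=\operatorname{Cov}(y)$, $k_\star=\operatorname{Cov}(y,f_\star)$ and $u_\star=u(x_\star)$. The bound of Wågberg et al. is
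$$\mathrm{HCRB}(\theta)=\sigma^2_{\star|y}+g^\top M^{-1}g,$$
where $\sigma^2_{\star|y}=\beta_1^2-k_\star^\top\Sigma_y^{-1}k_\star$, $g=u_\star-U^\top\Sigma_y^{-1}k_\star$ and $M=U^\top\Sigma_y^{-1}U$. The second term is absent when $p=0$.

We measure its tightness in a given configuration by
$$\Gamma=\inf_{\hat f}\ \sup_{\theta\in\Theta}\ \frac{\mathrm E_\theta(\hat f-f_\star)^2}{\mathrm{HCRB}(\theta)},$$
where the infimum is over all measurable predictors $\hat f(y)$. Any multiple of the HCRB below $\Gamma$ is exceeded by every predictor somewhere in $\Theta$. Any multiple above $\Gamma$ is beaten by some predictor throughout $\Theta$. Let $\Gamma^*$ be the supremum of $\Gamma$ over configurations with given $N$, $p$ and $d$.

We need two standard facts about universal kriging (Stein, 1999).

**Result 1.** *We have $\mathrm{HCRB}(\theta)=\min\{\mathrm E_\theta(w^\top y-f_\star)^2:U^\top w=u_\star\}$, and $\Gamma\ge1$.*

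*Proof.* Put $w=\Sigma_y^{-1}k_\star+\Delta$. The constraint becomes $U^\top\Delta=g$ and the MSE becomes $\sigma^2_{\star|y}+\Delta^\top\Sigma_y\Delta$, whose constrained minimum is the HCRB. Next fix the covariance and draw $\alpha\sim\mathcal N(0,\kappa^2I)$. The Bayes risk is $\sigma^2_{\star|y}+g^\top(M+\kappa^{-2}I)^{-1}g$, which tends to the HCRB as $\kappa\to\infty$. ∎

**Remarks:** At each single $\theta$, the HCRB is attained by a predictor that is unbiased on all of $\Theta$. It can therefore be improved only by asking one predictor to do well for several covariances. The following example shows why this is difficult.

**Example 1.** Shorten the length scale from $1$ to $1/\rho$. The variance of an average of $f$ over a very large region *decreases* by a factor close to $\rho^d$. The variance of an $m$th finite difference of $f$ *increases* by a factor that tends to $\rho^{2m}$ as the spacing tends to zero. No constant therefore compares the two covariances on all designs.

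The effect of estimated covariance parameters is classically approximated by Taylor expansion (Kackar and Harville, 1984; Zimmerman and Cressie, 1992). Information inequalities for prediction under unbiasedness conditions were given by Nayak (2002) and Bar and Tabrikian (2015). Putter and Young (2001) studied the asymptotic efficiency of plug-in kriging. For a Matérn kernel of fixed smoothness, the spectral densities are uniformly comparable over $\Theta$, so the difficulty in Example 1 does not arise (see, e.g., Wang, 2026).

For the squared-exponential kernel, Qaqish, Banerjee and Li (2026) obtained minimax rates for estimating the covariance parameters, assuming zero mean and inputs that fill a cube. For arbitrary inputs, Capone, Lederer and Hirche (2022) bounded the prediction error by a multiple of the predictive standard deviation at the *shortest* admissible length scale. Our benchmark is instead the HCRB at the true length scale.

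In method, the closest work is on pointwise adaptive estimation (Lepski, 1990; Brown and Low, 1996), where adaptation typically costs a factor logarithmic in $N$. Our aim is to find the order of $\Gamma^*$, and in particular to decide whether such a logarithm persists here.

## 3 Attainable errors after learning the covariance

**Result 2.** *In every configuration,*
$$\Gamma\le C\,W\min\big\{(p+\ln W)\ln\rho,\ \ln W+\ln(1+N/s)\big\}.\tag{1}$$
*Moreover, there is a number $p_0=p_0(d,\tau,\rho)$ such that, whenever $p\ge p_0$, $N/s\ge p_0$ and $N\ge2p$,*
$$\boxed{\ \Gamma^*\asymp\tau\rho^d\,\min\{p\ln\rho,\ \ln(N/s)\}\ }\tag{2}$$
*where $\asymp$ denotes equality up to absolute constant factors.*

**Remarks:** First, fix $d$, $\tau$ and $\rho$. For a constant or affine mean, (1) shows that the HCRB cannot be raised by more than a constant factor, for any inputs and any sample size. This includes extrapolation to any distance. The predictor below is unbiased, so it belongs to the class covered by Wågberg et al.

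Second, Results 1 and 2 show that $\sup_N\Gamma^*$ is of order $p+1$ for all $p\ge0$, with constants depending on $d,\tau,\rho$. This holds already for $d=1$ and $\tau=1$, where the length scale is the only unknown covariance parameter. Although mean and covariance parameters are orthogonal in the Fisher information, the number of the former determines the worst-case cost of the latter.

To prepare for the proof, put $\gamma=\beta_2^{-2}\in[1,\rho^2]$, $z=(y,f_\star)$ and $x_{N+1}=x_\star$. Let $\Sigma_\gamma$ be the covariance of $z$ when $\beta_1=1$ and $\sigma^2=s$, and let $S_\gamma=\gamma^{d/2}\Sigma_\gamma$. These matrices are positive definite. For $c\in\mathbb C^{N+1}$,
$$c^*S_\gamma c=(2\pi)^{-d/2}\int\phi_c(\omega)\,e^{-|\omega|^2/(2\gamma)}d\omega,\qquad \phi_c(\omega)=\Big|\sum_{j=1}^{N+1}c_je^{\mathrm i\omega^\top x_j}\Big|^2+s\sum_{j=1}^N|c_j|^2.\tag{3}$$
Hence $S_\gamma$ increases with $\gamma$ in the semidefinite order, a known property (Bull, 2011; Capone et al., 2022). For every $\theta\in\Theta$ with $\beta_2^{-2}=\gamma$,
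$$S_\gamma/W\preceq\operatorname{Cov}_\theta(z)\preceq S_\gamma.\tag{4}$$

Let $\lambda_k(\gamma,\gamma')$ be the $k$th largest eigenvalue of $S_\gamma^{-1}S_{\gamma'}$. The following inequality, proved in Appendix A, is what removes $N$ from the bound.

**Result 3.** *There is a number $A=C\ln\rho\ge1$ such that, for all inputs, all $1\le\gamma\le\gamma'\le\rho^2$ and all integers $0\le q\le N$,*
$$\ln\lambda_1(\gamma,\gamma')\le A\,\big(q+d+\ln\lambda_{q+1}(\gamma,\gamma')\big).$$

**Example 1 (cont'd).** The term $q\ln\rho$ is necessary. Take $N=q$ and put the $q+1$ points close together, equally spaced on a line. For small $s$, the $q$th difference gives $\lambda_1(1,\rho^2)\ge\rho^{2q}$. The last coordinate vector gives $\lambda_{q+1}(1,\rho^2)\le\rho^d$.

*Proof of (1).* If $N=p$, there is just one unbiased linear predictor, and it attains the HCRB everywhere. Assume $N>p$.

*Candidates.* Define
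$$v(\gamma)=\min\{c^\top S_\gamma c:\ c=(-w,1),\ U^\top w=u_\star\}.$$
This function is positive, continuous and nondecreasing. For $j\ge0$, put $v_j=2^jv(1)$ and let $\gamma_j$ be the largest $\gamma\in[1,\rho^2]$ with $v(\gamma)\le v_j$. Let $\hat f_j=w_j^\top y$, where $w_j$ attains $v(\gamma_j)$. Let $J$ be the first index with $\gamma_J=\rho^2$. Since $v(\gamma_j)=v_j$ for $j<J$,
$$\lambda_1(\gamma_k,\gamma_l)\ge2^{l-k},\qquad k<l<J.\tag{5}$$

The vectors $c=(h,0)$ with $U^\top h=0$ form a subspace of codimension $p+1$. For $k<l\le J$, the Courant–Fischer theorem therefore gives such a vector $c=(h_{kl},0)$ with
$$c^\top S_{\gamma_k}c=1,\qquad c^\top S_{\gamma_l}c\ge\lambda_{p+2}(\gamma_k,\gamma_l).\tag{6}$$
The contrast $h_{kl}^\top y$ has mean zero for every $\alpha$.

*Selection.* Say that an index $k\le J$ *passes at level* $j>k$ if
$$(\hat f_k-\hat f_j)^2\le24(j-k)v_j\quad\text{and}\quad (h_{kl}^\top y)^2\le24(j-k)\ \text{ for all }k<l\le\min(j,J).$$
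Let $r_k$ be the least $r>k$ such that $k$ passes at every level $j\ge r$. It is finite because $\hat f_j=\hat f_J$ for $j\ge J$. The predictor is $\hat f_{\hat k}$, where $\hat k$ is the smallest minimizer of $r_k$.

The first test is Lepski's, and minimizing a rejection radius follows Birgé (2006). The second test brings in Result 3. The index $\hat k$ is an even function of the centred data, so the prediction error is symmetric about zero.

*Error decomposition.* Fix $\theta$, and let $i$ be the first index with $\gamma\le\gamma_i$. By (4) and Result 1,
$$v_i\le2v(\gamma)\le2W\,\mathrm{HCRB}(\theta).\tag{7}$$
For $j\ge i$, the error $\hat f_j-f_\star$ is centred Gaussian with variance at most $v_j$. Thus $\hat f_i-\hat f_j$ has variance at most $4v_j$. Each $h_{il}^\top y$ has variance at most one.

Put $X=r_i-i\ge1$ and $Y=(i-\hat k)_+$. If $X=m+1$ with $m\ge1$, then $i$ fails one of at most $m+1$ tests at level $i+m$. A standard normal $Z$ satisfies $\Pr(Z^2>t)\le e^{-t/2}$, so
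$$\Pr(X=m+1)\le(m+1)e^{-3m}.\tag{8}$$
Since $r_{\hat k}\le r_i$, both $i$ and $\hat k$ pass at level $r_i$. Consequently
$$(\hat f_{\hat k}-\hat f_i)^2\le48\,v_i\,2^X(2X+Y).$$
By (8), $\mathrm E[4^XX^2]\le C$. The Cauchy–Schwarz inequality and (7) now give
$$\mathrm E_\theta(\hat f_{\hat k}-f_\star)^2\le CW\big(1+\sqrt{\mathrm EY^2}\,\big)\,\mathrm{HCRB}(\theta).\tag{9}$$

*A bound free of $N$.* Put $b=p+1+d+\ln W$ and consider an integer $m$ with $8Ab\le m\le i$. Set $k=i-m$ and $l=i-1$. On the event $\{Y=m,\ X\le m\}$, the index $k$ passes at level $r_i\le k+2m$. Hence $(h_{kl}^\top y)^2\le48m$ on this event.

On the other hand, $\gamma>\gamma_l$. So (4)–(6) and Result 3 with $q=p+1$ yield
$$\operatorname{Var}_\theta(h_{kl}^\top y)\ge\frac{\lambda_{p+2}(\gamma_k,\gamma_l)}{W}\ge\exp\Big(\frac{(m-1)\ln2}{A}-b\Big)\ge e^{m/(8A)}.$$
Since $\Pr(|Z|\le t)\le t$, it follows that
$$\Pr(Y=m)\le7\sqrt m\,e^{-m/(16A)}+\Pr(X>m).$$
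Summing and using (8), we get $\mathrm EY^2\le(8Ab)^2+CA^4$. Now $\ln W\ge d\ln\rho$, so $A\le Cb$ and $b\le C(p+\ln W)$. Therefore $\sqrt{\mathrm EY^2}\le C(p+\ln W)\ln\rho$, and (9) gives the first bound in (1).

*A bound in terms of $N$.* Let $c=(-w,1)$ attain $v(1)$, so that $s|w|^2\le v(1)$. When $\beta_1=1$, the standard deviation of $\sum_jw_jf(x_j)$ is at most $\sqrt N|w|$ at every length scale. The triangle inequality at $\gamma=1$ gives $1\le\sqrt{v(1)}+\sqrt N|w|$. Hence
$$c^\top\Sigma_{\rho^2}c\le(1+\sqrt N|w|)^2+s|w|^2\le8(1+N/s)\,v(1).$$
Thus $Y\le J\le4+\log_2\big(W(1+N/s)\big)$, and (9) gives the second bound. ∎

The upper bound in (2) follows as soon as $p_0\ge W$. The lower bound is proved next.

## 4 Examples

We first give an inequality for configurations with two competing predictors. We then choose these predictors as in Example 1, which completes the proof of Result 2. The last example concerns the zero-mean model.

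### 4.1 Two competing predictors

Let the inputs occupy $p+1$ distinct sites, all different from $x_\star$, and let $\bar y\in\mathbb R^{p+1}$ contain the site averages. Given $a\ne b$ in $\mathbb R^{p+1}$, let $V$ have orthonormal columns spanning $(b-a)^\perp$. Define $u$ at the sites by the rows of $V$, and set $u_\star=V^\top a=V^\top b$. By interpolation, $u$ can be taken to be polynomial. Both $a^\top\bar y$ and $b^\top\bar y$ are then unbiased predictors, and $G=(b-a)^\top\bar y$ has mean zero.

Consider two covariance settings, both with $\sigma^2=s$:
$$\text{setting 0: }(\beta_1^2,\gamma)=(1,1),\qquad\text{setting 1: }(\beta_1^2,\gamma)=(1/\tau,\rho^2).$$
Put $R_0=\mathrm E_0(b^\top\bar y-f_\star)^2$, $R_1=\mathrm E_1(a^\top\bar y-f_\star)^2$ and $t_k^2=\operatorname{Var}_kG$. The following is a constrained risk inequality in the spirit of Brown and Low (1996).

**Result 4.** *If $t_1\ge t_0$, then*
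$$\Gamma\ge\frac{t_1^2}{64\,\big(e^{2t_1^2/t_0^2}R_0+R_1\big)}.$$

*Proof.* Suppose that $\hat f$ has worst-case ratio $\Gamma'<\infty$. By Result 1, $\Gamma'\ge1$ and the HCRB in setting $k$ is at most $R_k$. So, for every $\alpha$,
$$\mathrm E_0(\hat f-b^\top\bar y)^2\le4\Gamma'R_0,\qquad\mathrm E_1(\hat f-a^\top\bar y)^2\le4\Gamma'R_1.\tag{10}$$

Draw $\alpha\sim\mathcal N(0,\kappa^2I)$. The data are equivalent to $G$, $V^\top\bar y/\kappa$ and the within-site residuals. The residuals are independent of $\bar y$ and have the same law in both settings. As $\kappa\to\infty$, the Gaussian law of $(G,V^\top\bar y/\kappa)$ converges in total variation to $\mathcal N(0,\operatorname{diag}(t_k^2,I))$.

The event $\{t_1\le|G|\le2t_1\}$ has probability above $1/4$ in setting 1. On this event, the ratio of the limiting density in setting 1 to that in setting 0 is at most $e^{2t_1^2/t_0^2}$. Also on this event, $\hat f$ differs by at least $t_1/2$ from one of $b^\top\bar y$ and $a^\top\bar y$. Chebyshev's inequality and (10) give
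$$\frac14\le\frac{16\Gamma'}{t_1^2}\big(e^{2t_1^2/t_0^2}R_0+R_1\big)+o(1).$$
Let $\kappa\to\infty$. ∎

### 4.2 A spatial average and a finite difference

*Proof of the lower bound in (2).* Put
$$n=\big\lceil(\rho\sqrt d)^d\big\rceil,\qquad m=\Big\lfloor\min\Big\{\frac p2,\ \frac{\ln(N/s)}{14\ln\rho}\Big\}\Big\rfloor.$$
Choose $p_0\ge W$ large enough to ensure that $p\ge2n$, $N/s\ge n^2$ and $m\ge60+4\log_2W$. In particular, $\rho^{m/2}\ge W^2$.

We use $n$ sites for $a$ and another $m+1$ sites for $b$. The remaining $p-n-m$ sites get one observation each and weight zero in both vectors. The other observations, at least $N/2$ in number, are divided as evenly as possible among the $n+m+1$ active sites. We have $N/s\ge n\rho^{7m}$ and $4(n+m+1)\le n\rho^m$. So the noise variance of each active site average is at most
$$4(n+m+1)\,s/N\le\rho^{-6m}.\tag{11}$$

*The average.* Give each of the first $n$ sites weight $1/n$ in $a$. With unit amplitude and no noise, the variance of $a^\top\bar y$ is
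$$Q_\gamma=n^{-2}\sum_{x,x'}e^{-\gamma|x-x'|^2/2}\ge1/n,$$
where $x$ and $x'$ run over these sites. If they are drawn independently from $\mathcal N(0,\frac d2I)$, then
$$\mathrm EQ_1\ge(1+d)^{-d/2},\qquad\mathrm EQ_{\rho^2}\le\frac1n+(1+d\rho^2)^{-d/2}\le2(d\rho^2)^{-d/2}.$$
Since $(1+1/d)^{d/2}<2$, some choice of distinct sites has $Q_1>\rho^dQ_{\rho^2}/4$. Fix such a choice. By (11), $\operatorname{Var}_1(a^\top\bar y)\le2Q_{\rho^2}/\tau$, and hence
$$\frac{\operatorname{Var}_1(a^\top\bar y)}{\operatorname{Var}_0(a^\top\bar y)}\le\frac8W.\tag{12}$$

*The difference.* Place the next $m+1$ sites on a line with spacing $2/(\rho\sqrt{2m+1})$. Give them weights $(-1)^j2^{-m}\binom mj$, $j=0,\dots,m$, in $b$. With unit amplitude and no noise, the variance of $b^\top\bar y$ is
$$D_\gamma=\mathrm E\sin^{2m}\Big(\frac{\sqrt\gamma\,Z}{\rho\sqrt{2m+1}}\Big).$$
Let $\mu=\mathrm EZ^{2m}/(2m+1)^m$, so that $\mu\ge m!/(3m)^m\ge9^{-m}$. From $|\sin x|\le|x|$ we get $D_1\le\mu\rho^{-2m}$.

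For a lower bound, use $|\sin x|\ge|x|(1-x^2/6)_+$. Under the normal law reweighted by $Z^{2m}$, the mean of $Z^2$ is $2m+1$. Jensen's inequality under that law gives
$$D_{\rho^2}\ge\mu(5/6)^{2m}\ge\mu\rho^{-m}.$$
By (11), the noise adds at most $\rho^{-6m}\le\mu\rho^{-2m}$ to the variance. Hence
$$\frac{\operatorname{Var}_0(b^\top\bar y)}{\operatorname{Var}_1(b^\top\bar y)}\le2\tau\rho^{-m}.\tag{13}$$

*Combining the two.* Put $B=\frac1{10}m\ln\rho\ge4$. Rescale $a$ and $b$ so that $\operatorname{Var}_0(a^\top\bar y)=\Lambda$ and $\operatorname{Var}_1(b^\top\bar y)=B\Lambda$. Let $\Lambda\to\infty$ while translating the two groups of sites away from each other. The ratios (12) and (13) do not change, the groups become uncorrelated, and the variance of $f_\star$ becomes negligible relative to $\Lambda$. Thus
$$\Lambda^{-1}(R_0,\ R_1,\ t_0^2,\ t_1^2)\to(\epsilon_0,\ \epsilon_1,\ 1+\epsilon_0,\ B+\epsilon_1),$$
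where $\epsilon_0\le2B\tau\rho^{-m}$ and $\epsilon_1\le8/W\le B$.

Since $Be^{4B}\le e^{5B}=\rho^{m/2}$, we have $e^{4B}\epsilon_0\le2\tau\rho^{-m/2}\le2/W$. In particular $\epsilon_0\le1$, so the limit of $t_1^2/t_0^2$ lies in $[2,2B]$. Result 4 now gives
$$\Gamma^*\ge\frac{B}{64\,(2/W+8/W)}=\frac{Wm\ln\rho}{6400}.$$
Finally, $m\ln\rho\ge\frac1{28}\min\{p\ln\rho,\ln(N/s)\}$. ∎

### 4.3 Zero mean in high dimension

The preceding example uses a specially chosen basis. A dependence on $d$ is unavoidable even for $p=0$, where the HCRB is the ordinary predictive variance. Tang, Muthyala and Paulson (2026) use a related two-point argument for anisotropic length scales that produce the same training covariance.

**Result 5.** *Let $p=0$, $\tau\ge3/2$ and $N\le d$. Take $x_\star=0$ and $x_j=\sqrt{\ln2}\,e_j$, where the $e_j$ are coordinate vectors. Then*
$$\Gamma\ge\frac{N}{1100\,(s+1/2)}.$$

*Proof.* Here $y_j=2^{-\gamma/2}f_\star+\zeta_j$, where the $\zeta_j$ are independent of each other and of $f_\star$, with variance $\beta_1^2(1-2^{-\gamma})+\sigma^2$. Let settings 0 and 1 now be $(\beta_1^2,\gamma)=(1,1)$ and $(2/3,2)$, with $\sigma^2=s$. In both, this variance is $s+1/2$.

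Put $\nu=(s+1/2)/N$ and let $\bar y$ be the sample mean. Its variance is $1/2+\nu$ in setting 0 and $1/6+\nu$ in setting 1. The residuals are independent of $\bar y$ and have a common law. So the density of $y$ in setting 1 is at most $\sqrt3$ times that in setting 0.

The predictors $\sqrt2\,\bar y$ and $2\bar y$ have MSE $2\nu$ and $4\nu$ in the respective settings. As in (10), a predictor with worst-case ratio $\Gamma'$ satisfies
$$\mathrm E_0(\hat f-\sqrt2\,\bar y)^2\le8\Gamma'\nu,\qquad\mathrm E_1(\hat f-2\bar y)^2\le16\Gamma'\nu.$$
Therefore $(2-\sqrt2)^2/6\le\mathrm E_1(2\bar y-\sqrt2\,\bar y)^2\le2(8\sqrt3+16)\Gamma'\nu$, which implies the claim. ∎

## 5 Discussion

We compared the HCRB with the error that a single predictor can achieve over a range of squared-exponential covariances. With a fixed number of mean parameters and a fixed dimension, the two agree up to a constant factor on every design. With many mean parameters, the gap can be of order $\tau\rho^dp\ln\rho$, and no larger.

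The saturation has a simple explanation. The mean parameters and the unobserved value $f_\star$ hide $p+1$ directions from any test based on contrasts. By Result 3, a change of length scale that greatly alters the HCRB must also show up outside those directions.

The absolute constants are large, so (1) is not intended as a practical error bar. It is proved for the predictor of Section 3, and we make no claim for the maximum likelihood plug-in. For small $p$, the dependence on $d$ remains open. In the zero-mean model with $\tau\ge3/2$, it is at least linear by Result 5 and at most exponential by (1).

## Appendix A: Proof of the eigenvalue inequality

We use the following lemma, which is proved in Appendix B.

**Lemma.** *Let $T$ act on a finite-dimensional complex Hilbert space, with spectral radius at most one and $\|T\|\le L$. Suppose that $\|Tc\|\le e\|c\|$ on a subspace of codimension at most $q$. Then, for all $n\ge0$,*
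$$\|T^n\|\le2(1+L)^{3q}(4e)^n.$$

*Proof of Result 3.* Suppose first that $\gamma<\gamma'\le2\gamma$. By rescaling the inputs we may take $\gamma=1$ and $\gamma'=1+\delta$, with $0<\delta\le1$. Equip $\mathbb C^{N+1}$ with the norm $\|c\|^2=c^*S_1c$. For $t\in\mathbb R^d$, let
$$T_t=\operatorname{diag}\big(e^{\mathrm it^\top x_1},\dots,e^{\mathrm it^\top x_{N+1}}\big).$$
These operators form a group, have spectral radius one, and satisfy $\phi_{T_tc}(\omega)=\phi_c(\omega+t)$.

*Small translations.* Suppose that $\|c\|=1$ and $c^*S_{1+\delta}c\le e^h$, with $h>0$. Let $\pi_c$ be the probability measure with density $(2\pi)^{-d/2}\phi_c(\omega)e^{-|\omega|^2/2}$. By (3),
$$\int e^{\delta|\omega|^2/4}d\pi_c\le e^h,\qquad\|T_tc\|^2=\int e^{t^\top\omega-|t|^2/2}d\pi_c.$$
For $0<\kappa\le1$ we have $t^\top\omega\le\kappa\delta|\omega|^2/4+|t|^2/(\kappa\delta)$. Jensen's inequality then gives $\|T_tc\|^2\le\exp\big(\kappa h+|t|^2/(\kappa\delta)\big)$. Taking $\kappa=|t|/\sqrt{\delta h}$, we obtain
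$$\|T_tc\|\le\exp\big(|t|\sqrt{h/\delta}\big)\qquad\text{for }|t|\le\sqrt{\delta h}.\tag{14}$$

*Large translations.* Put $H=\ln\lambda_1$ and $H_0=1+\ln\lambda_{q+1}$, and assume that $H\ge64H_0$. Let $\eta=8\sqrt{\delta/H}$, so that $\eta\le\sqrt{\delta/H_0}\le\sqrt{\delta H_0}$.

For $|t|\le\eta$, inequality (14) with $h=H$ gives $\|T_t\|\le e^8$. With $h=H_0$, it gives $\|T_tc\|\le e\|c\|$ on the span of all eigenvectors of $S_1^{-1}S_{1+\delta}$ except the first $q$. For arbitrary $t\ne0$, write $T_t=(T_{t/n})^n$ with $n=\lceil|t|/\eta\rceil$. Since $2\ln(4e)<5$, the lemma gives
$$\|T_t\|^2\le C^{q+1}e^{5|t|/\eta}.\tag{15}$$

*Averaging.* Let $\xi\sim\mathcal N(0,I_d)$. Gaussian convolution in (3) shows that
$$c^*S_{1+\delta}c=(1+\delta)^{d/2}\,\mathrm E\|T_{\sqrt\delta\xi}\,c\|^2.$$
At $t=\sqrt\delta\xi$, the exponent in (15) is $\frac58|\xi|\sqrt H\le|\xi|^2/4+H/2$. Also $\mathrm Ee^{|\xi|^2/4}=2^{d/2}$. Maximizing over $\|c\|=1$ yields
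$$e^H\le2^dC^{q+1}e^{H/2},$$
so $H\le C(q+d)$. Including the case $H<64H_0$, we have proved that
$$\ln\lambda_1(\gamma,\gamma')\le C\big(q+d+\ln\lambda_{q+1}(\gamma,\gamma')\big)\qquad\text{when }\gamma'\le2\gamma.\tag{16}$$

In general, split $[\gamma,\gamma']$ into at most $\lceil2\log_2\rho\rceil$ intervals with endpoint ratio at most two. The value of $\lambda_1$ for the whole interval is at most the product of its values for the pieces. By monotonicity of $S_\gamma$, the value of $\lambda_{q+1}$ for each piece is at most its value for the whole interval. Summing (16) over the pieces completes the proof. ∎

## Appendix B: Proof of the lemma

The argument is a resolvent estimate by perturbation determinants, a classical technique (Gohberg and Krein, 1969).

*Proof.* Let $P$ be the orthogonal projector onto the complement of the given subspace, and put $T_0=T(I-P)$. Then $\|T_0\|\le e$. For $|\zeta|\le1/(2e)$ we have $\|(I-\zeta T_0)^{-1}\|\le2$ and
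$$I-\zeta T=(I-\zeta T_0)F(\zeta),\qquad F(\zeta)=I-\zeta(I-\zeta T_0)^{-1}TP.$$
The operator $F$ has norm at most $1+L$ and equals the identity on a subspace of codimension at most $q$. So at most $q$ of its singular values exceed one. It is also invertible, by the assumption on the spectral radius. Hence
$$\psi(\zeta)=q\ln(1+L)-\ln|\det F(\zeta)|$$
is nonnegative and harmonic in this disk, and $\|F(\zeta)^{-1}\|\le e^{\psi(\zeta)}$.

On the circle $|\zeta|=1/(4e)$, Harnack's inequality gives $\psi(\zeta)\le3\psi(0)=3q\ln(1+L)$. Thus $\|(I-\zeta T)^{-1}\|\le2(1+L)^{3q}$ on that circle. Since $T^n$ is the $n$th Taylor coefficient of $(I-\zeta T)^{-1}$, Cauchy's estimate gives the claim. ∎
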